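# Lower bounds on tail probabilities: the optimal proportion of the factorial moment bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which proportion of the factorial moment bound on $\mathbb P[X\ge k]$ is a lower bound. For sums of independent Bernoulli variables and $k$ above the mean, we determine the inverse square of this proportion up to an absolute additive constant. We show that, among ultra log-concave variables, binomial and Poisson variables have the smallest proportions. For this class we obtain the best constant for every mean, the best constant for every $k$, and the asymptotically best constant $\sqrt{8/(\pi n)}$ for order $n$. Finally, for any unbounded variable with values in $\{0,1,2,\dots\}$ and finite moments of all orders, the proportion is at least $(1-o(1))\sqrt{2/(\pi k)}$ along an infinite sequence of $k$. A geometric variable shows that this constant is optimal.

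## 1 Prologue and main results

Throughout, $X$ takes values in $\{0,1,2,\dots\}$, and $k$ is a positive integer with $\mathbb P[X\ge k]>0$. A *Bernoulli sum* is a sum of finitely many independent $0/1$ variables, whose means may differ. We write $\mathrm{Bin}(n,p)$ and $\mathrm{Poi}(\mu)$ for binomial and Poisson variables, and $q=1-p$. Set

$$S_\ell(X)=\mathbb E\binom X\ell,\qquad U_X(k)=\min_{0\le \ell\le k}\frac{S_\ell(X)}{\binom k\ell},\qquad \rho_X(k)=\frac{\mathbb P[X\ge k]}{U_X(k)} .$$

Markov's inequality gives $\rho_X(k)\le1$. This is the factorial moment bound of Schmidt, Siegel and Srinivasan [15]. It is never worse than the Chernoff bound (see also [11]), since $\mathbb Ez^X=\sum_\ell S_\ell(X)(z-1)^\ell\ge U_X(k)z^k$ for $z\ge1$.

Pelekis [12] used tail conditional expectations to show that a binomial tail is at least a certain proportion of this upper bound. In our notation, his result is

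$$\rho_{\mathrm{Bin}(n,p)}(k)\ \ge\ \tfrac12\,p^{\lfloor (k-np)/q\rfloor+1},\qquad np<k\le n-1. \tag{1}$$

We ask how large the proportion can be made, and how far the distributional assumption can be relaxed.

The closest earlier results compare the tail with other quantities. For the binomial law, McKay [9] and Zhu, Li and Hayashi [18] give accurate bounds on $\mathbb P[X\ge k]/\mathbb P[X=k]$. The order of $\rho_{\mathrm{Bin}(n,p)}(k)$ can be extracted from these and Stirling's formula. For general independent sums, exponential tilting gives missing factors in Chernoff-type bounds and estimates of point probabilities in the tail [16, 1].

Call $X$ *ultra log-concave of order $n$* if $X\le n$ and the sequence $\mathbb P[X=i]/\binom ni$ is log-concave with no internal zeros. Order $\infty$, or simply *ultra log-concave*, refers to the same property of $i!\,\mathbb P[X=i]$. A Bernoulli sum with $n$ terms has order $n$ by Newton's inequalities, and order $n$ implies order $\infty$. The capacity inequalities of Gurvits [7] and of Brändén, Leake and Pak [5] reverse the Chernoff bound in these classes (see also [10]). For $k\ge\mathbb EX$ they imply, for orders $\infty$ and $n$ respectively,

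$$\rho_X(k)\ge \frac{k^ke^{-k}}{k!}=\frac{1-o(1)}{\sqrt{2\pi k}},\qquad \rho_X(k)\ge\binom nk\frac{k^k(n-k)^{n-k}}{n^n}\ge(1-o(1))\sqrt{\frac2{\pi n}} . \tag{2}$$

We are not aware of earlier work that finds the optimal proportions of $U_X(k)$.

Our first result expresses the proportion through three consecutive factorial moments. Writing $S_\ell=S_\ell(X)$, put

$$\nu_\ell=\frac{(\ell+1)S_{\ell+1}}{S_\ell},\qquad \sigma_\ell^2=\frac{(\ell+1)(\ell+2)S_{\ell+2}}{S_\ell}+\nu_\ell-\nu_\ell^2 .$$

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Let $X$ be a Bernoulli sum or a Poisson variable, let $k>\mathbb EX$, and let $\ell$ be the smallest index attaining the minimum in $U_X(k)$. Then*

$$\left|\frac1{\rho_X(k)^2}-2\pi\,\frac{\sigma_\ell^2\,\ell^2}{k^2}\right|\le C .$$

*Furthermore, if $X\sim\mathrm{Bin}(n,p)$ and $np\le k\le n-1$, then*

$$\frac1{\rho_X(k)^2}\le 2\pi\left(p(n-k)\Big(\frac{k-np}{qk}\Big)^2+\frac{11}5\right).$$

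For the binomial law, $\ell=\lceil (k-np)/q\rceil$ and $\sigma_\ell^2=(n-\ell)pq$. When $p<k/n<1$ are fixed, the proportion therefore has order $n^{-1/2}$, while the right side of (1) is exponentially small.

Our second result identifies the worst cases.

**Theorem 1.2.** *Let $X$ be ultra log-concave of order $n\le\infty$, with mean $\mu<n$. Then $\rho_X(k)\ge\rho_Y(k)$ for some $Y$ with mean $\lambda\in(0,\mu]$, where $Y\sim\mathrm{Bin}(n,\lambda/n)$ if $n<\infty$ and $Y\sim\mathrm{Poi}(\lambda)$ if $n=\infty$. Furthermore:*

*(a) We have $\rho_X(k)\ge\mathbb P[\mathrm{Poi}(\mu)=\lfloor\mu\rfloor]$.*

*(b) We have $\rho_X(k)\ge c_k$, where*

$$c_k=\min_{j\in\mathbb Z,\ k/3\le j\le k/3+1}\ \frac{k!}{j!\,j^{\,k-j}}\;\mathbb P[\mathrm{Poi}(j)\ge k]=\sqrt{\frac{27}{8\pi(k+O(1))}} .$$

*(c) If $n<\infty$, then $\rho_X(k)\ge\sqrt{\dfrac{8}{\pi(n+36)}}$.*

*Even among Bernoulli sums, (a) is best possible for every $\mu>0$, (b) is best possible for every $k$, and (c) is best possible up to the value of the additive constant $36$.*

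The bound in (a) does not depend on $k$. The Chernoff bound has no such property: for $\mathrm{Poi}(\mu)$ it overestimates the tail by a factor asymptotic to $\sqrt{2\pi k}$. Parts (b) and (c) improve the two asymptotic constants in (2) by factors of $3\sqrt3/2$ and $2$. For $k=1$, part (b) is the familiar inequality $\mathbb P[X\ge1]\ge(1-1/e)\min\{1,\mu\}$.

Our last result begins with a statement that needs neither independence nor a shape condition.

**Theorem 1.3.** *Let $X$ be unbounded, with finite moments of all orders, and let $r=\limsup_{k\to\infty}\mathbb P[X\ge k]^{1/k}$. Then*

$$\limsup_{k\to\infty}\sqrt k\,\rho_X(k)\ \ge\ \frac1{\sqrt{2\pi r(1-r)}}\ \ge\ \sqrt{\frac2\pi},$$

*where the middle term is $\infty$ for $r\in\{0,1\}$. Furthermore, if $w_i=\mathbb E[X-i\mid X\ge i]$ is non-increasing in $i\ge0$, then for every $k$,*

$$\rho_X(k)\ge\max_\ell\ \mathbb P\Big[\mathrm{Bin}\Big(k,\frac1{1+w_k}\Big)=\ell\Big].$$

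*For each $r\in(0,1)$, the geometric law $\mathbb P[X\ge i]=r^i$ gives equality in the first and the last of these inequalities.*

The first statement is an analogue of the Wiman–Valiron inequality between a power series and its largest term. We borrow two ideas from that theory: comparison sequences (see [8]) and Rosenbloom's use of Chebyshev's inequality [14].

The theorems are proved in Sections 2–4. Section 5 compares the bounds and gives examples that delimit Theorem 1.3.

## 2 Proof of Theorem 1.1

We use the following known facts.

**Theorem 2.1** (see [6, 13]). *A bounded variable is a Bernoulli sum if and only if its generating polynomial has only real zeros. Hypergeometric variables are Bernoulli sums. The mass function of a Bernoulli sum with mean $\nu$ is log-concave and attains its maximum at $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$.*

The last assertion also holds for Poisson variables. Moreover, Chebyshev's inequality shows that an integer-valued $Z$ with variance $\sigma^2$ satisfies

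$$\max_y\mathbb P[Z=y]\ge\frac3{16\sigma+4}. \tag{3}$$

We need the following form of the local limit theorem, whose proof is the standard Fourier argument. All implied constants in this section are absolute.

**Lemma 2.2.** *Let $Z$ be a Bernoulli sum or a Poisson variable, with mean $\nu$ and variance $\sigma^2\ge1$. For every integer $y$,*

$$\sqrt{2\pi}\,\sigma\,\mathbb P[Z=y]=1+O\Big(\frac{1+(y-\nu)^2}{\sigma^2}\Big).$$

*Proof.* Let $\psi(t)=\mathbb Ee^{it(Z-\nu)}$. For $|t|\le\pi$ we have

$$|\psi(t)|\le e^{-\sigma^2(1-\cos t)}\le e^{-2\sigma^2t^2/\pi^2}.$$

A summand of mean $a$ contributes $-a(1-a)g(t)$ to $(\log\psi)''(t)$, where $g(t)=e^{it}/(1-a+ae^{it})^2$. Uniformly in $a$ and $|t|\le1$, we have $g(t)=1+i(1-2a)t+O(t^2)$. Hence, for $|t|\le1$,

$$\log|\psi(t)|=-\sigma^2t^2/2+O(\sigma^2t^4),\qquad \arg\psi(t)=O(\sigma^2|t|^3).$$

The same estimates hold for a Poisson variable. With $\delta=y-\nu$, they give

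$$\operatorname{Re}\big(e^{-i\delta t}\psi(t)\big)=e^{-\sigma^2t^2/2}+O\big((\sigma^2t^4+\delta^2t^2+\sigma^4t^6)e^{-2\sigma^2t^2/\pi^2}\big).$$

This remains true for $1\le|t|\le\pi$, because $\sigma^2t^4\ge1$ there. Integrating over $[-\pi,\pi]$ yields $2\pi\,\mathbb P[Z=y]=\sqrt{2\pi}/\sigma+O((1+\delta^2)/\sigma^3)$. ∎

The next lemma performs $\ell$ size-biasing steps at once. For binomial variables, this is the step iterated in [12].

**Lemma 2.3.** *Let $X,k,\ell$ be as in the first statement of Theorem 1.1, and put $j=k-\ell$. There is a Bernoulli sum or Poisson variable $Z$, with mean $\nu_\ell\in[j,j+1)$ and variance $\sigma_\ell^2\le k$, such that*

$$\rho_X(k)=\sum_{i\ge0}\varphi_i\,\mathbb P[Z=j+i],\qquad \varphi_i=\prod_{s=1}^i\frac{j+s}{k+s}. \tag{4}$$

*Moreover, $\mathbb P[Z=j]\ge\frac12\max_y\mathbb P[Z=y]$.*

*Proof.* Let $G(z)=\mathbb Ez^X$. For $0\le h\le k$, let $Z_h$ have generating function $G^{(h)}(z)/G^{(h)}(1)$. Thus

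$$\mathbb P[Z_h=i]=\binom{h+i}{h}\frac{\mathbb P[X=h+i]}{S_h},$$

and $Z_h$ has mean $\nu_h$ and variance $\sigma_h^2$. If $X$ is a Bernoulli sum, so is $Z_h$, by Rolle's theorem. If $X$ is Poisson, then $Z_h\sim X$. In both cases $\sigma_h^2\le\nu_h$. Take $Z=Z_\ell$. Since $\varphi_i=\binom k\ell/\binom{k+i}\ell$, identity (4) follows.

The ratio of the terms with indices $h+1$ and $h$ in the definition of $U_X(k)$ is $\nu_h/(k-h)$. As $\nu_0<k$, we have $\ell\ge1$. The choice of $\ell$ gives $\nu_{\ell-1}<j+1$ and $\nu_\ell\ge j$, the latter being trivial when $j=0$. Next,

$$\mathbb P[Z=i]=\frac{(i+1)\,\mathbb P[Z_{\ell-1}=i+1]}{\nu_{\ell-1}}. \tag{5}$$

Therefore

$$\sigma_\ell^2\le\nu_\ell=\nu_{\ell-1}-1+\frac{\sigma^2_{\ell-1}}{\nu_{\ell-1}}\le\nu_{\ell-1}<j+1\le k .$$

By Theorem 2.1, $\mathbb P[Z_{\ell-1}=j+2]\le\mathbb P[Z_{\ell-1}=j+1]$. So (5) gives $\mathbb P[Z=j+1]\le2\,\mathbb P[Z=j]$. Since $j$ or $j+1$ is a mode of $Z$, the last assertion follows. ∎

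*Proof of Theorem 1.1 (First statement).* Write $\rho=\rho_X(k)$, $\sigma=\sigma_\ell$ and $A=\sigma^2\ell^2/k^2$. Since $\ell\le k$ and $\sigma^2\le k$, we have $A\le\sigma^2$ and $A\le\ell$. Fix a sufficiently large absolute constant $A_0\ge4$.

Suppose first that $A\ge A_0$. If $V\sim\mathrm{Beta}(j+1,\ell)$, then $\varphi_i=\mathbb EV^i$. Hence

$$\sum_{i\ge0}\varphi_i=\mathbb E\frac1{1-V}=\frac k{\ell-1},$$

$$\sum_{i\ge0}(i+1)(i+2)\varphi_i=\mathbb E\frac2{(1-V)^3}=\frac{2k(k-1)(k-2)}{(\ell-1)(\ell-2)(\ell-3)} .$$

Note that $1+(j+i-\nu_\ell)^2\le(i+1)(i+2)$. Inserting Lemma 2.2 into (4), we obtain

$$\sqrt{2\pi}\,\sigma\rho=\frac k{\ell-1}\Big(1+O\Big(\frac{k^2}{\sigma^2\ell^2}\Big)\Big)=\frac k\ell\big(1+O(1/A)\big).$$

As $A_0$ is large, this gives $\rho^{-2}=2\pi A+O(1)$.

Now suppose that $A<A_0$. It suffices to bound $\rho$ below by a positive absolute constant. By Lemma 2.2 there are absolute constants $c\in(0,1)$ and $\sigma_*\ge2\sqrt{A_0}$ such that

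$$\mathbb P[Z=j+i]\ge\frac1{2\sqrt{2\pi}\,\sigma}\qquad\text{whenever }\sigma\ge\sigma_*\text{ and }0\le i\le c\sigma .$$

For such $\sigma$ and $i$ we have $\ell/k=\sqrt A/\sigma\le1/2$, and so

$$\varphi_i\ge(1-\ell/k)^i\ge e^{-2i\ell/k}\ge e^{-2\sqrt{A_0}}.$$

Thus (4) gives the required bound when $\sigma\ge\sigma_*$. When $\sigma<\sigma_*$, Lemma 2.3 and (3) give $\rho\ge\mathbb P[Z=j]\ge3/(32\sigma_*+8)$. ∎

The explicit binomial bound comes from two identities for the tail conditional expectation. For related estimates of the ratio $M$ below, see [18].

*Proof of Theorem 1.1 (Second statement).* Put $m=n-k$, $\Delta=k-np=qk-pm\ge0$ and $M=\mathbb P[X\ge k]/\mathbb P[X=k]$. Let $W$ have the law of $X-k$ given $X\ge k$, and let $w=\mathbb EW$. Apply the identity

$$q\,\mathbb E[Xg(X)]=p\,\mathbb E[(n-X)g(X+1)]$$

to $g(x)=\mathbf 1\{x>k\}$ and to $g(x)=\max\{x-k,0\}$. We get

$$\Delta+w=\frac{qk}M,\qquad \mathbb EW^2+(\Delta+p)w=pm .$$

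The second identity implies $w^2+\Delta w\le pm$, so $(\Delta+w)^2\le\Delta^2+2pm$. Therefore

$$M^{-2}\le\frac{\Delta^2+2pm}{(qk)^2}. \tag{6}$$

Substituting $j=k-\ell$ in the definition of $\rho_X(k)$ gives

$$\rho_X(k)=M\max_{0\le j\le k}\beta_j(p),\qquad \beta_j(p)=\binom{m+j}jp^jq^m .$$

Let $p_j=j/(m+j)$. Since $p\le p_k$, there is $j\le k-1$ with $p\in[p_j,p_{j+1}]$. We claim that

$$2\pi\big(pm+\tfrac15\big)\beta_j(p)^2\ge1 . \tag{7}$$

The left side is log-concave in $p$, and $\beta_j(p_{j+1})=\beta_{j+1}(p_{j+1})$. It is thus enough to check (7) at $p=p_j$ for every $j\ge0$.

For $j=0$ it reads $2\pi/5\ge1$. For $j\ge1$, put $v=mp_j=(1/j+1/m)^{-1}\ge1/2$. Stirling's bounds $1\le i!/(\sqrt{2\pi i}\,(i/e)^i)\le e^{1/(12i)}$ give

$$\beta_j(p_j)^{-2}\le2\pi ve^{1/(6v)}\le2\pi\big(v+\tfrac15\big).$$

The last step holds because $v(e^{1/(6v)}-1)$ is decreasing and is below $1/5$ at $v=1/2$. This proves (7).

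Finally, (6), (7), $M\ge1$ and $pm\le qk$ yield

$$\rho_X(k)^{-2}\le2\pi\Big(\frac{pm}{M^2}+\frac15\Big)\le2\pi\Big(\frac{pm\,\Delta^2}{(qk)^2}+2+\frac15\Big).\qquad∎$$

## 3 Proof of Theorem 1.2

Write $T_X(i)=\mathbb P[X\ge i]$. The following comparison is used in this section and the next.

**Lemma 3.1.** *Suppose that $T_X(i)\le c\,T_Y(i)$ for all $i\ge0$, with equality at $i=k$. Then $\rho_X(k)\ge\rho_Y(k)$.*

*Proof.* We have $S_0(X)=T_X(0)$ and

$$S_\ell(X)=\sum_{i\ge\ell}\binom{i-1}{\ell-1}T_X(i),\qquad \ell\ge1. \tag{8}$$

Hence $U_X(k)\le c\,U_Y(k)$. ∎

The next lemma collects consequences of relative log-concavity. Part (iii) is a case of the standard convex ordering (see [17], and also [2]).

**Lemma 3.2.** *Let $X$ be ultra log-concave of order $n$. Let $Y\sim\mathrm{Bin}(n,p)$ with $0<p<1$ if $n<\infty$, and let $Y$ be Poisson if $n=\infty$. On the support of $Y$, put $R(i)=T_X(i)/T_Y(i)$.*

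*(i) If $R(k-1)\le R(k)$, then $1=R(0)\le R(1)\le\dots\le R(k)$.*

*(ii) If $R(k-1)=R(k)$, then $R$ attains its maximum at $k$.*

*(iii) If $\mathbb EX=\mathbb EY$, then $S_\ell(X)\le S_\ell(Y)$ for all $\ell$.*

*Proof.* The sequence $u(i)=\mathbb P[X=i]/\mathbb P[Y=i]$ is log-concave with no internal zeros. The number $R(i)$ is a weighted average of $u(i),u(i+1),\dots$. For $i<n$, it is also a convex combination of $u(i)$ and $R(i+1)$ with positive weights.

(i) The hypothesis says that $u(k-1)\le R(k)$. Some $h\ge k$ has $u(h)\ge R(k)>0$, so log-concavity makes $u$ non-decreasing on $\{0,\dots,k\}$. If $i<k$ and $u(i)\le R(i+1)$, then $u(i)\le R(i)\le R(i+1)$. When $i\ge1$, this also gives $u(i-1)\le R(i)$. Downward induction from $i=k-1$ proves the claim.

(ii) Here $u(k-1)=R(k)=:c>0$. The set $\{u\ge c\}$ is an interval containing $k-1$. Hence the numbers $\mathbb P[X=i]-c\,\mathbb P[Y=i]$, for $i\ge k$, can change sign only from non-negative to negative. Their sum is zero, so all their tail sums are non-positive. Thus $R(i)\le c$ for $i\ge k$, and (i) covers $i<k$.

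(iii) The set $I=\{u\ge1\}$ is a non-empty interval. If it is unbounded, then $X$ stochastically dominates $Y$, and equality of the means gives $X\sim Y$. Otherwise, by convexity of $i\mapsto\binom i\ell$, there is an affine function $L$ with $\binom i\ell\le L(i)$ on $I$ and $\binom i\ell\ge L(i)$ off $I$. Then

$$S_\ell(X)-S_\ell(Y)=\sum_i\Big(\binom i\ell-L(i)\Big)\big(\mathbb P[X=i]-\mathbb P[Y=i]\big)\le0 .\qquad∎$$

*Proof of Theorem 1.2 (First statement).* Let $Y_\lambda$ be the binomial or Poisson variable with mean $\lambda$ from the statement. The function $h(\lambda)=T_{Y_\lambda}(k)/T_{Y_\lambda}(k-1)$ is continuous and tends to $0$ as $\lambda\to0$. Put $t=T_X(k)/T_X(k-1)>0$.

If $t\le h(\mu)$, choose $\lambda\in(0,\mu]$ with $h(\lambda)=t$, and apply Lemmas 3.2(ii) and 3.1. If $t>h(\mu)$, take $Y=Y_\mu$. Parts (i) and (iii) of Lemma 3.2 then give $T_X(k)\ge T_Y(k)$ and $U_X(k)\le U_Y(k)$. ∎

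We now minimize over the Poisson family. For $Y\sim\mathrm{Poi}(\lambda)$ we have $S_\ell(Y)=\lambda^\ell/\ell!$, and so

$$\rho_Y(k)=M(\lambda)\max_{0\le j\le k}\mathbb P[Y=j],\qquad M(\lambda)=\frac{\mathbb P[Y\ge k]}{\mathbb P[Y=k]}=\sum_{i\ge0}\frac{k!\,\lambda^i}{(k+i)!}. \tag{9}$$

Let $w_k(\lambda)=\mathbb E[Y-k\mid Y\ge k]$. Then $M'(\lambda)/M(\lambda)=w_k(\lambda)/\lambda$, so the location of the minimum is governed by tail conditional expectations. The first inequality in the next lemma is the bound of [12, Theorem 1.2].

**Lemma 3.3.** *The quantity $w_k(\lambda)$ is non-increasing in $k$. If $0<\lambda<k+1$, then*

$$k+1-\lambda\ \le\ \frac\lambda{w_k(\lambda)}\ \le\ k+1-\lambda+\frac{2\lambda}{k+1-\lambda}.$$

*Proof.* Let $W$ have the law of $Y-k$ given $Y\ge k$, and put $w=w_k(\lambda)$. The weights of $W$ are proportional to $\lambda^i/(k+i)!$. Replacing $k$ by $k+1$ multiplies them by a decreasing function of $i$, which proves the monotonicity. Consequently,

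$$\mathbb E\binom{W+1}2=\sum_{i\ge1}\mathbb P[W\ge i]\,(1+w_{k+i}(\lambda))\le w(1+w),$$

and thus $w\le\mathbb EW^2\le w+2w^2$.

The identity $\mathbb E[Yg(Y)]=\lambda\,\mathbb Eg(Y+1)$, with $g(x)=\max\{x-k,0\}$, gives $\mathbb EW^2+(k-\lambda)w=\lambda$. Therefore

$$k+1-\lambda\le\lambda/w\le k+1-\lambda+2w .$$

Use the left inequality to bound $w$ on the right. ∎

**Lemma 3.4.** *The minimum of $\rho_{\mathrm{Poi}(\lambda)}(k)$ over $\lambda>0$ is attained at an integer in $[k/3,\,k/3+1]$, and it equals $c_k$.*

*Proof.* Put $F(\lambda)=\rho_{\mathrm{Poi}(\lambda)}(k)$. For $\lambda\ge k$, formula (9) gives $F(\lambda)=\mathbb P[Y\ge k]$, which is increasing. For $\lambda\in[j,j+1]$ with $0\le j<k$, it gives

$$F(\lambda)=\frac{k!}{j!}\,\lambda^{j-k}\,\mathbb P[Y\ge k],\qquad \frac{\lambda F'(\lambda)}{F(\lambda)}=j-k+\frac k{M(\lambda)} .$$

The last expression decreases in $\lambda$, and it is negative when $j=0$. Hence the minimum of $F$ is attained at one of $1,\dots,k$.

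For $1\le j<k$, formula (9) yields

$$\log\frac{F(j+1)}{F(j)}=\int_j^{j+1}\frac{w_k(\lambda)}\lambda\,d\lambda-\delta_j,\qquad \delta_j=1-j\log\Big(1+\frac1j\Big)=\int_0^1\frac{t\,dt}{j+t}.$$

Jensen's inequality for the density $2t$ and the bound $\log(1+1/j)>2/(2j+1)$ give

$$\frac1{2j+4/3}\le\delta_j<\frac1{2j+1}.$$

Suppose that $k\ge3j+1$. By Lemma 3.3,

$$\int_j^{j+1}\frac{w_k(\lambda)}\lambda\,d\lambda\le\log\Big(1+\frac1{2j+1}\Big)\le\frac1{\sqrt{(2j+1)(2j+2)}}<\frac1{2j+4/3}.$$

Hence $F(j+1)<F(j)$.

Suppose that $k\le3j-1$ and $j\ge2$. For $\lambda=j+t$ with $0\le t\le1$, Lemma 3.3 gives

$$\frac\lambda{w_k(\lambda)}\le\frac\lambda{w_{3j-1}(\lambda)}\le2j+1-t+\frac{3t}{2j-t}\le2j+1 .$$

Hence $F(j+1)>F(j)$. The only other case with $j<k\le3j-1$ is $j=1$, $k=2$. There $F(1)=2-4/e<1-3/e^2=F(2)$.

A minimizing integer therefore lies in $[k/3,\,k/3+1]$. The values of $F$ at the integers in this interval are those in the definition of $c_k$. ∎

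*Proof of Theorem 1.2 (Second statement).* For (a) and (b), apply the first statement with order $\infty$. For fixed $k$ and $\lambda$, we have $\rho_{\mathrm{Bin}(N,\lambda/N)}(k)\to\rho_{\mathrm{Poi}(\lambda)}(k)$ as $N\to\infty$. It is thus enough to check optimality on Poisson variables.

(a) Formula (9) shows that $\rho_{\mathrm{Poi}(\lambda)}(k)\ge\mathbb P[\mathrm{Poi}(\lambda)=\lfloor\lambda\rfloor]$. For $\lambda\le k$ this holds because $M\ge1$. For $\lambda>k$ it holds because the left side is $\mathbb P[\mathrm{Poi}(\lambda)\ge k]$.

The right side is the largest atom of $\mathrm{Poi}(\lambda)$. It is non-increasing in $\lambda$, since convolution cannot increase the largest atom. This proves (a). As $k\to\infty$ we have $M(\mu)\to1$, so (9) also proves optimality.

(b) The inequality and its optimality follow from Lemma 3.4. For $\lambda=k/3+O(1)$ and large $k$, Theorem 1.1 applies with $\sigma_\ell^2=\lambda$ and $\ell=2k/3+O(1)$. It gives $c_k^{-2}=8\pi k/27+O(1)$.

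(c) By the first statement, we may assume that $X\sim\mathrm{Bin}(n,p)$. If $k=n$, then $\rho_X(k)=1$. If $p>k/n$, then

$$\rho_X(k)\ge T_X(k)\ge\mathbb P[\mathrm{Bin}(n,k/n)\ge k]=\rho_{\mathrm{Bin}(n,k/n)}(k),$$

because the factorial moment bound equals $1$ at $p=k/n$. So assume that $np\le k\le n-1$.

Put $m=n-k$ and $x=pm/(qk)\in(0,1]$. The Cauchy–Schwarz inequality gives

$$\frac n{pm}=(m+k)\Big(\frac1m+\frac1{xk}\Big)\ge\big(1+x^{-1/2}\big)^2 .$$

Hence

$$pm\Big(\frac{k-np}{qk}\Big)^2=pm(1-x)^2\le nx(1-\sqrt x)^2\le\frac n{16}.$$

The second statement of Theorem 1.1 now gives $\rho_X(k)^{-2}\le\pi(n+36)/8$.

For $p=1/3$ and $k=\lceil2n/3\rceil$, we have $\ell=n/2+O(1)$. The first statement of Theorem 1.1 then gives $\rho_X(k)^{-2}=\pi n/8+O(1)$, which proves optimality. ∎

## 4 Proof of Theorem 1.3

We compare $X$ with geometric laws and their beta mixtures, the Waring laws. If $T_Y(i)=s^i$ with $0<s<1$, then (8) gives $S_\ell(Y)=(s/(1-s))^\ell$. Hence

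$$\rho_Y(k)=\max_\ell\ \mathbb P[\mathrm{Bin}(k,1-s)=\ell]. \tag{10}$$

This is asymptotic to $(2\pi ks(1-s))^{-1/2}$. Also $\mathbb E[Y-k\mid Y\ge k]=s/(1-s)$. These facts prove the equality assertions in Theorem 1.3.

**Lemma 4.1.** *Let $a,b\ge2$ be integers, and put $N=a+b$ and $v_i=(a+i)/(N+i)$. Define $Y$ by $T_Y(i)=v_0v_1\cdots v_{i-1}$. Then*

$$\rho_Y(k)=\gamma\max_\ell\mathbb P[H=\ell],\qquad \gamma=\frac{N-1}{N+k-1},$$

*where $H$ is a hypergeometric variable satisfying, uniformly in $k$,*

$$\operatorname{Var}H=\gamma^2k\,\frac{b-1}{N-1}\,v_{k-1}\,\big(1+O(1/N)\big).$$

*Proof.* We have $T_Y(i)=\mathbb EV^i$ with $V\sim\mathrm{Beta}(a,b)$. Thus $S_\ell(Y)=\mathbb E(V/(1-V))^\ell$, which is finite exactly when $\ell<b$. For such $\ell\le k$, with $B$ denoting the beta function,

$$\binom k\ell\frac{T_Y(k)}{S_\ell(Y)}=\binom k\ell\frac{B(a+k,b)}{B(a+\ell,b-\ell)}=\frac{\binom{b-1}\ell\binom{a+k-1}{k-\ell}}{\binom{N+k-1}k}=\gamma\,\mathbb P[H=\ell].$$

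Here $H$ counts the white balls in $k$ draws without replacement from $b-1$ white and $a+k-1$ black balls. For $\ell\ge b$, both ends of the identity vanish. Finally,

$$\operatorname{Var}H=\frac{k(b-1)(a+k-1)(N-2)}{(N+k-2)^2(N+k-3)},$$

which has the stated form. ∎

Tails that decay more slowly than every exponential need a separate argument.

**Lemma 4.2.** *Let $X$ and $r$ be as in Theorem 1.3. If $\rho_X(k)\le D/\sqrt k$ for some constant $D$ and all $k\ge1$, then $r<1$.*

*Proof.* Constants in this proof may depend on $D$. By (8), for each $\ell\ge1$ there is a random variable $K_\ell\ge\ell$ with

$$\mathbb P[K_\ell=i]=\binom{i-1}{\ell-1}\frac{T_X(i)}{S_\ell}\le\frac\ell i\,\rho_X(i)\le D\ell\,i^{-3/2},\qquad i\ge\ell. \tag{11}$$

Let $m_\ell$ and $\tau_\ell^2$ be its mean and variance. They are finite because all moments of $X$ are finite. From $\ell\binom{i-1}\ell=(i-\ell)\binom{i-1}{\ell-1}$ we obtain

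$$m_\ell-\ell=\frac{\ell S_{\ell+1}}{S_\ell}>0,\qquad \mathbb P[K_{\ell+1}=i]=\frac{i-\ell}{m_\ell-\ell}\,\mathbb P[K_\ell=i],\qquad m_{\ell+1}=m_\ell+\frac{\tau_\ell^2}{m_\ell-\ell}. \tag{12}$$

We first show that $m_\ell=O(\ell^2)$. Let $t=\lceil16D^2(\ell+1)^2\rceil$. By (11),

$$\mathbb P[K_{\ell+1}>t]\le2D(\ell+1)/\sqrt t\le1/2 .$$

By (12), $\mathbb P[K_{\ell+1}\le t]\le t/(m_\ell-\ell)$. Hence $m_\ell\le\ell+2t=O(\ell^2)$.

Next we show that $\tau_\ell^2\ge c\,m_\ell^3/\ell^2$ for some $c>0$ and all large $\ell$. If $\tau_\ell\ge m_\ell/4$, this follows from $m_\ell=O(\ell^2)$. Otherwise, Chebyshev's inequality and (11) give

$$\tfrac34\le\mathbb P\big[|K_\ell-m_\ell|\le2\tau_\ell\big]\le(4\tau_\ell+1)\,D\ell\,(m_\ell/2)^{-3/2}.$$

The claim follows because $m_\ell^{3/2}/\ell\ge\sqrt\ell\to\infty$.

Now (12) gives $m_{\ell+1}\ge m_\ell(1+cm_\ell/\ell^2)$ for large $\ell$. Since $m_\ell/\ell^2$ is bounded, there is $c'>0$ such that, for large $\ell$,

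$$\frac1{m_\ell}-\frac1{m_{\ell+1}}\ge\frac{c/\ell^2}{1+cm_\ell/\ell^2}\ge\frac{c'}{\ell^2}.$$

Summing from $\ell$ to infinity gives $m_\ell=O(\ell)$. By (12), the ratios $S_{\ell+1}/S_\ell$ are then bounded. So $\mathbb E(1+z)^X=\sum_\ell S_\ell z^\ell$ is finite for some $z>0$, and $r\le1/(1+z)$. ∎

*Proof of Theorem 1.3 (First statement).* The case $r=1$ follows from Lemma 4.2.

Suppose that $r=0$. For $s\in(0,1)$, the sequence $T_X(i)/s^i$ tends to zero, so it has a maximum at some index $k=k(s)$. Then $T_X(k+1)\le s\,T_X(k)$. All tails of $X$ are positive, so $k(s)\to\infty$ as $s\to0$. Lemma 3.1, (10) and (3) give

$$\sqrt k\,\rho_X(k)\ge\frac{3}{16\sqrt s+4/\sqrt k},$$

which tends to infinity.

Suppose that $0<r<1$, and fix a rational $s\in(r^2,r)$. Let $Y$ be as in Lemma 4.1, with $a=sN$ and $b=(1-s)N$. We let $N\to\infty$ through values for which $a$ and $b$ are integers. For fixed $N$, the tail of $Y$ decays polynomially and that of $X$ exponentially. So $T_X(i)/T_Y(i)$ has a maximum at some index $k=k(N)$, and this maximum is at least $1$.

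We claim that $k(N)\to\infty$. For fixed $i$, the ratio $T_X(i)/T_Y(i)$ tends to $T_X(i)/s^i$. These limits are unbounded in $i$ because $s<r$, so the maximum tends to infinity. On the other hand, the maximum is at most $1/T_Y(k)\le s^{-k}$. This proves the claim.

The sequence $\log v_i$ is concave, and therefore

$$T_X(k)\ge T_Y(k)\ge(v_0v_{k-1})^{k/2}=(s\,v_{k-1})^{k/2}.$$

It follows that $\limsup_{N\to\infty}v_{k-1}\le r^2/s<1$. In particular $k=O(N)$, so $\gamma$ is bounded away from zero and $\operatorname{Var}H\to\infty$.

Apply Lemma 2.2 to $H$, at an integer nearest to its mean. Together with Lemmas 3.1 and 4.1, it gives

$$\sqrt k\,\rho_X(k)\ge\sqrt k\,\rho_Y(k)\ge\frac{1-o(1)}{\sqrt{2\pi(1-s)v_{k-1}}}\ge\frac{1-o(1)}{\sqrt{2\pi(1-s)r^2/s}} .$$

Let $N\to\infty$ and then $s\uparrow r$. ∎

The remaining argument is a discrete comparison with an exponential tail, of the kind used in reliability theory [4].

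*Proof of Theorem 1.3 (Second statement).* Put $\theta_i=1/(1+w_i)$ and

$$Q_X(i)=\sum_{h\ge i}T_X(h)=T_X(i)/\theta_i .$$

The ratios $Q_X(i+1)/Q_X(i)=1-\theta_i$ are positive and non-increasing. With $s=1-\theta_k$, we therefore have $Q_X(i)\le Q_X(k)s^{i-k}$ for all $i\ge0$. Equivalently, $Q_X\le c\,Q_Y$, where $T_Y(i)=s^i$ and $c=T_X(k)/T_Y(k)$.

By (8), for both variables we have $S_1=Q(1)$ and $S_\ell=\sum_{i\ge\ell}\binom{i-2}{\ell-2}Q(i)$ for $\ell\ge2$. Also

$$S_0(X)=\theta_0Q_X(0)\le c\,\theta_kQ_Y(0)=c .$$

Thus $S_\ell(X)\le c\,S_\ell(Y)$ for every $\ell$, and $\rho_X(k)\ge\rho_Y(k)$. Now use (10). ∎

## 5 Comparisons

Take $n=60$, $p=1/3$ and $k=40$, which has the extremal shape for Theorem 1.2(c). The table shows three lower bounds and the true tail, each divided by $U_X(k)$ and rounded.

| Bound (1) | Ash's bound [3, Lemma 4.7.2] | Theorem 1.1, second statement | True tail |
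|---|---|---|---|
| $8\cdot10^{-16}$ | $0.136$ | $0.164$ | $0.201$ |

We do not claim that our explicit bound improves on the specialized estimates of [9, 18] for a single binomial law. By Theorem 1.2, however, the same proportion is valid for every Bernoulli sum with $60$ terms and at every threshold. The first optimal constants in Theorem 1.2(b) are

$$c_1=1-\frac1e\approx0.632,\qquad c_2=2-\frac4e\approx0.528,\qquad c_3=6-\frac{15}e\approx0.482 .$$

We close with three examples concerning the first statement of Theorem 1.3.

*The Chernoff bound has no such guarantee.* Let $\mathbb P[X=i]$ be proportional to $2^{-i}e^{-\sqrt i}$. Then $\mathbb Ez^X=\infty$ for $z>2$, so the Chernoff bound is at least $2^{-k}$. The tail is $O(2^{-k}e^{-\sqrt k})$. The Chernoff bound therefore loses a superpolynomial factor at all large $k$.

*The moment assumption cannot be dropped.* If $T_X(i)=(i+1)^{-2}$, then $S_1<\infty$ and $S_\ell=\infty$ for $\ell\ge2$. Hence $\rho_X(k)=O(1/k)$.

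*The good thresholds can have density zero.* Let $X$ be supported on the powers of two, with $\mathbb P[X=N]$ proportional to $e^{-N}$. Let $N\ge2$ be a power of two and $N/2<k\le N$. Then $T_X(k)\le2\,\mathbb P[X=N]$. For $\ell\le N/4$, the atom at $N/2$ gives

$$S_\ell\Big/\binom k\ell\ge e^{N/2}\,3^{-N/4}\,\mathbb P[X=N]\ge e^{N/5}\,\mathbb P[X=N].$$

For $N/4<\ell\le k$, the atom at $N$ gives

$$S_\ell\Big/\binom k\ell\ge(N/k)^{N/4}\,\mathbb P[X=N]\ge e^{(N-k)/4}\,\mathbb P[X=N].$$

Thus $\rho_X(k)\le2e^{-(N-k)/5}$. Only $O(\log^2K)$ of the thresholds $k\le K$ satisfy even the weak inequality $\rho_X(k)\ge1/k$.
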